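# On the 3/2 Bound for the Iterated 1-Steiner Heuristic: A Proof by Charging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the metric Steiner tree problem on a quasi-bipartite graph, that is, one in which no two non-terminal nodes are adjacent. Rajagopalan and Vazirani showed that the Iterated 1-Steiner heuristic is then within a factor 3/2 of the optimum. The combinatorial proofs of Rizzi and of Robins and Zelikovsky rest on a lemma comparing many simultaneous insertions with single ones. We give a shorter proof which needs no such lemma. Each edge of the output is charged to a node, and each star or terminal-to-terminal edge of an optimal tree pays for its own terminals. Like Rizzi's proof, this argument takes the output to be a minimum spanning tree of its own nodes. A separate counting argument removes that assumption. Finally, for integer weights, a best-improvement version of the heuristic attains Rizzi's polynomial running time without bit scaling.

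**Key words:** Steiner tree, quasi-bipartite graph, local search, Iterated 1-Steiner heuristic, charging argument.

## 1 Introduction

Let $G=(V,E)$ be a connected graph with edge weights $w:E\to\mathbb R_+$, and let $R\subseteq V$ be a nonempty set of *terminals*. A *Steiner tree* is a tree of $G$ containing every terminal, and we look for one of least weight. Throughout, the instance is *quasi-bipartite*: no edge joins two nodes of $X:=V\setminus R$. It is also *metric*. All we use of this is that any two neighbors $u,v$ of a node $x\in X$ are adjacent, with $w(uv)\le w(ux)+w(xv)$.

Rajagopalan and Vazirani [7] proved that on these instances the Iterated 1-Steiner heuristic of Kahng and Robins [4] has ratio at most 3/2. Their proof is a primal-dual analysis of the bidirected cut relaxation. Rizzi [8] and, independently, Robins and Zelikovsky [9] found combinatorial proofs. Other algorithms have better ratios [6, 9]; our subject is the proof of this one.

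The main work in [8] is to show that if no single node of $X$ improves a minimum spanning tree, then no set of nodes does. This takes a minimal counterexample and a second lemma, proved by induction with contractions. The proof in [9] uses loss contraction and the subadditivity of gains. Subadditivity can in turn be derived from the submodularity of matroid rank, as in Könemann, Pritchard and Tan [5]. The proof below never inserts two nodes together, and so it avoids this step altogether. It occupies Sections 2 and 3.

Two of its ingredients are borrowed, besides the observation in [8, 9] that the lightest edges at the non-terminals make up at most a third of the tree. Charging a merge to the later of two leaders is the *elder rule* of persistent homology [2], and Gu, Gupta and Kumar [3] use such leaders for online Steiner trees. Deleting one tree edge for each additional terminal of a star is the usual exchange step [1, 5]. What we add is to *order the terminals by their depth in the optimal tree*, which makes the separate exchanges add up.

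The last two sections are supplements. The proof in [8] uses the weight of the output as the minimum spanning tree weight of its node set, although the shortcuts of the algorithm need not preserve this property. Section 4 shows that the bound holds without it. A reader who takes the algorithm to maintain a minimum spanning tree can skip that argument. Section 5 treats the running time.

**Notation and key lemma.** For $S\supseteq R$, let $mst(S)$ be the weight of a minimum spanning tree of the induced subgraph $G[S]$. A Steiner tree $T$ is *tight* if $w(T)=mst(V(T))$. It is *reduced* if each of its nodes in $X$ has degree at least three.

Fix an optimal Steiner tree $\hat T$ and put $\hat I:=V(\hat T)\setminus R$. By quasi-bipartiteness, the edges of $\hat T$ split into *pieces*: the stars of the nodes in $\hat I$, and the single edges between terminals. The *gain* of a piece $K$ over a Steiner tree $T$ is
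$$g_T(K):=w(T)-mst(V(T)\cup V(K)).$$
The key lemma says that two thirds of the weight of a reduced tree is at most $w(\hat T)$ plus the sum of these gains.

## 2 The Iterated 1-Steiner heuristic

We take the heuristic in the form studied in [8]. All choices left open are arbitrary.

**Algorithm 1**

1. Set $I:=\emptyset$ and let $T$ be a minimum spanning tree of $G[R]$.
2. If no $x\in X\setminus I$ has $mst(R\cup I\cup\{x\})<w(T)$, return $T$.
3. Add such an $x$ to $I$ and let $T$ be a minimum spanning tree of $G[R\cup I]$.
4. Delete from $I$ and from $T$ every node of $I$ which is a leaf of $T$.
5. Delete from $I$ and from $T$ every node of $I$ of degree two in $T$, and join its two neighbors by an edge (a *shortcut*). Go to step 2.

Steps 4 and 5 do not increase $w(T)$, so every iteration decreases it and the algorithm stops. They also leave the degrees of the surviving nodes of $I$ unchanged. Hence $T$ is reduced whenever step 2 is reached.

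**Theorem 1** *On a metric quasi-bipartite instance, the tree $\tilde T$ returned by Algorithm 1 satisfies $w(\tilde T)\le\frac32w(\hat T)$.*

*Proof for tight $\tilde T$:* A piece has at most one node outside $\tilde T$. If it has none, its gain is zero by tightness. If it has one, its gain is at most zero by step 2. Lemma 2 below now gives $\frac23w(\tilde T)\le w(\hat T)$. $\square$

**Lemma 2** *Every reduced Steiner tree $T$ satisfies*
$$\tfrac23\,w(T)\le w(\hat T)+\sum_{K}g_T(K),$$
*where $K$ ranges over the pieces of $\hat T$.*

The lemma does not need the triangle inequality.

## 3 A proof of Lemma 2

Root $\hat T$ at a terminal. List the nodes of $T$ with the terminals first, by nondecreasing depth in $\hat T$, and the non-terminals last.

Start from isolated nodes and insert the edges of $T$ in order of nondecreasing weight. The *leader* of a component is its earliest node in the list. Each inserted edge merges two components, so one node $v$ ceases to be a leader. Charge the weight of that edge to $v$, and call it $p(v)$. The root has charge zero, and the charges add up to $w(T)$. Moreover,

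$(*)$ *every path of $T$ from a node $v$ to an earlier node has an edge of weight at least $p(v)$.*

Indeed, just before $v$ is charged, its component contains no earlier node. The path must leave this component by an edge not yet inserted.

A non-terminal comes after all its neighbors, so it is charged for its lightest edge in $T$. The stars of the non-terminals are edge-disjoint and have at least three edges each. Thus the non-terminals are charged at most $\frac13w(T)$ in all, and
$$\sum_{v\in R}p(v)\ge\tfrac23\,w(T).\tag{1}$$

Now take a piece $K$, with terminals $v_0,v_1,\dots,v_k$ in the order of the list. Starting from $T$, we delete $k$ edges. Before the $i$-th deletion, each component of the remaining forest contains exactly one of $v_0,\dots,v_{i-1}$. So $v_i$ is joined by a path to one of these earlier nodes, and we delete a heaviest edge of that path. By $(*)$ it weighs at least $p(v_i)$.

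In the end each component contains one of $v_0,\dots,v_k$, and adding $K$ gives a connected graph on $V(T)\cup V(K)$. Hence $mst(V(T)\cup V(K))\le w(T)-\sum_{i=1}^kp(v_i)+w(K)$, that is,
$$p(v_1)+\dots+p(v_k)\le w(K)+g_T(K).\tag{2}$$

Sum (2) over all pieces. Every terminal $v$ other than the root appears on the left, because the piece containing the edge from $v$ to its parent in $\hat T$ also contains a terminal of smaller depth. Together with (1), this proves the lemma. $\square$

## 4 Shortcuts and outputs that are not tight

A shortcut need not be a lightest edge between the two parts it joins. We show here that Theorem 1 is unaffected.

**Lemma 3** *Whenever step 2 is reached, $G[R\cup I]$ has a reduced minimum spanning tree. One is obtained by breaking ties in favor of the edges of $T$.*

*Proof:* Let $e$ be an edge of $T$ at a node of $I$. It belongs to the minimum spanning tree $H$ last computed in step 3, so it is a lightest edge in the cut defined by $H-e$. No other edge of $H$, and no shortcut, crosses this cut. With ties broken as stated, $e$ comes first among the edges of $G[R\cup I]$ in the cut, and is therefore selected. $\square$

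*Proof of Theorem 1 in general:* Let $\tilde I:=V(\tilde T)\setminus R$, let $M$ be a reduced minimum spanning tree of $G[R\cup\tilde I]$, and put $\delta:=w(\tilde T)-w(M)\ge0$.

*Case 1: $\hat I\not\subseteq\tilde I$.* Pieces with all their nodes in $M$ have gain zero over $M$. The others, of which there is at least one, have gain at most $-\delta$ by step 2. Lemma 2 gives $\frac23(w(\tilde T)-\delta)\le w(\hat T)-\delta$, and the bound follows.

*Case 2: $\hat I\subseteq\tilde I$.* Suppose that $w(\tilde T)>\frac32w(\hat T)$. Then $\hat I\neq\emptyset$, since otherwise the initial tree is optimal. Consider the last iteration which inserts a node $z$ of $\hat I$. Let $J$ be the set $I$ before this iteration, $H$ the tree computed in its step 3, and $Z$ the star of $z$ in $H$. Let $d$ be the number of nodes it deletes, and put $A:=\tilde I\setminus\{z\}$.

From the insertion of $z$ onward we have $\hat I\subseteq I$. If this or a later iteration made no shortcut, it would end with a tight reduced tree over which all gains are zero. By Lemma 2 that tree, and hence $\tilde T$, would weigh at most $\frac32w(\hat T)$. So all these iterations make a shortcut. In particular $d\ge1$ and $|A|\le|J|-d$.

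For $y\in X$, let $w(y)$ be the least weight of an edge at $y$. For a set $F$ of edges, or of nodes in $X$, let $\#_tF$ count its members of weight greater than $t$. Thus $w(F)=\int_0^\infty\#_tF\,dt$. We use the standard consequence of Kruskal's algorithm that a minimum spanning tree minimizes $\#_t$ among all spanning trees, for every $t$. Attaching the missing nodes to $\hat T$ by their lightest edges gives
$$\#_tM\le\#_t\hat T+\#_tA,\qquad \#_tH\le\#_t\hat T+\#_tJ.\tag{3}$$

By step 2, every $y\in X\setminus\tilde I$ satisfies $w(\tilde T)\le w(M)+w(y)$, that is, $w(y)\ge\delta$. So all nodes of $J$ lighter than $\delta$ lie in $A$. As $|J|\ge|A|+d$,
$$\#_tJ\ge\#_tA+d\qquad\text{for }t<\delta.\tag{4}$$

Put $D(t):=\#_t\hat T-2\,\#_tA$. We bound $D$ in three ways.

- For all $t$ we have $\#_tM\ge3\,\#_tA$, since $M$ is reduced. By (3), $D(t)\ge0$.

- All nodes of $J$ have degree at least three in $H$, except for the $d$ deleted ones. These have degree at least one, and one of them has degree two. Hence $\#_tH\ge3\,\#_tJ-(2d-1)+\#_tZ$. By (3) and (4), $D(t)\ge1+\#_tZ$ for $t<\delta$.

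- Let $w(Z)\le t<\delta$. In $H$, replace $z$ and its star by a path through its neighbors. By the triangle inequality, each new edge weighs at most $t$. We obtain a spanning tree of $G[R\cup J]$ with $\#_tH$ edges heavier than $t$. Since $G[R\cup J]$ has a reduced minimum spanning tree by Lemma 3, $\#_tH\ge3\,\#_tJ$. By (3) and (4), $D(t)\ge2$.

Let $\alpha:=\min\{w(Z),\delta\}$. Then $\int_0^\alpha\#_tZ\,dt=\sum_{e\in Z}\min\{w(e),\alpha\}\ge\alpha$. The three bounds therefore give
$$w(\hat T)-2w(A)=\int_0^\infty D(t)\,dt\ge2\alpha+2(\delta-\alpha)=2\delta.$$
Integrating the first inequality in (3), we get
$$w(\tilde T)=w(M)+\delta\le w(\hat T)+w(A)+\delta\le\tfrac32w(\hat T),$$
a contradiction. $\square$

## 5 Best improvement and running time

Lemma 2 also says that a tight reduced tree far above the bound admits a large improvement. The usual geometric-decrease argument then yields the running time obtained in [8] by bit scaling.

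Let $n:=|V|$, and suppose that the weights are integers at most $W$, where $W\ge2$. Make three changes to Algorithm 1:

- Always insert a node $x$ minimizing $mst(R\cup I\cup\{x\})$.
- End each iteration by replacing $T$ with the tree of Lemma 3.
- Return $T$ after at most $\lceil\frac32n\ln W\rceil+n$ iterations.

**Theorem 4** *On a metric quasi-bipartite instance with integer weights at most $W$, this version returns a Steiner tree of weight at most $\frac32w(\hat T)$. It uses $O(n(|X|+1)\log W)$ minimum spanning tree computations.*

*Proof:* Whenever step 2 is reached, $T$ is tight and reduced. Let $\Delta:=w(T)-\frac32w(\hat T)$. This quantity starts at no more than $nW$ and never increases.

Suppose that $\Delta>0$. There are fewer than $n$ pieces, so by Lemma 2 one of them has gain at least $2\Delta/(3n)$. Since $T$ is tight, this piece is the star of a node outside $T$. Thus step 2 does not stop, and the next iteration decreases $\Delta$ by at least $\max\{1,\,2\Delta/(3n)\}$.

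Hence $\Delta\le n$ after $\lceil\frac32n\ln W\rceil$ iterations, and $\Delta\le0$ after $n$ more. Each iteration computes at most $|X|+2$ minimum spanning trees. $\square$
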